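# Direct Data Generation for Chain Graph Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph may be read according to the Lauritzen-Wermuth-Frydenberg property (LWF), the multivariate regression property (MVR), or the alternative Markov property (AMP). The AMP was introduced because, for normal distributions, it generates each response directly from its own parents and an error. Outside the normal family this fails, by Bell's theorem. In this paper we determine which further arguments the generating equations need. When the explanatory variables vary freely, every AMP distribution on standard Borel spaces is generated exactly by one sweep of local updates. If the children of each explanatory variable are connected, the sweeps are optimal: a choice of arguments that accommodates no sweep misses some strictly positive AMP distribution by total variation distance arbitrarily close to one. For every chain graph, we also solve the problem for the LWF and MVR properties, and for the AMP with unrestricted explanatory variables. With freely varying explanatory variables and bounded degree, only the AMP guarantees equations of bounded range.

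## 1 INTRODUCTION

Chain graphs display directed and symmetric dependences in a single diagram. One graph determines different statistical models according as it is read by the property of Lauritzen and Wermuth (1989) and Frydenberg (1990) (LWF), the multivariate regression property of Cox and Wermuth (1993) (MVR), or the alternative Markov property of Andersson, Madigan, and Perlman (1996, 2001) (AMP) - cf. Drton (2009).

The principal argument for the AMP concerns data generation. Cox (1993) had objected that the LWF property gives no direct way of producing the data; Lauritzen and Richardson (2002) later obtained LWF distributions as equilibria of infinite dynamics. Andersson *et al* (1996, Remark 4.1) pointed out that a normal AMP distribution arises from linear equations, each containing only the parents of its response and an error. Their Markov property applies to arbitrary distributions, but this justification does not. Peña (2015) proposed error variables for discrete AMP models, found the resulting interpretation incomplete, and left the problem open.

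To see the difficulty, consider the graph used by Andersson *et al* to introduce the AMP, with arrows $1\to3$, $2\to4$ and lines $1-2$, $3-4$. Let $X_1,X_2,X_3$ be independent fair bits and define $X_4$ by

$$X_3+X_4=X_1X_2 \pmod 2. \tag{1}$$

The AMP conditions $1\perp\!\!\!\perp4\mid2$ and $2\perp\!\!\!\perp3\mid1$ hold. Yet there are no equations

$$X_3=f(X_1,\epsilon),\qquad X_4=g(X_2,\epsilon)$$

with $\epsilon$ independent of $(X_1,X_2)$: fixing $\epsilon$ and summing (1) over the four values of $(X_1,X_2)$ would give $0=1$. This is the obstruction of Bell (1964), in the form given by Popescu and Rohrlich (1994) - cf. Robins *et al* (2015).

One additional argument repairs the example, since we may take $X_3=\epsilon$ and $X_4=\epsilon+X_1X_2$. In a large graph, however, each repair may create the need for another. If in the end every response had to consult every explanatory variable, nothing of the direct mode of generation would remain.

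We determine how far the repairs must spread. For example, let the responses form an $n\times n$ grid, each with one explanatory variable of its own, and consider strictly positive distributions. Under the LWF property the equations must in general reach to distance $2n-2$, and under the MVR property to distance at least $n-1$. Under the AMP, distance 1 suffices. If the grid is replaced by any connected graph $H$, the exact distance for the AMP is a combinatorial parameter, smaller than the chromatic number of $H$. It is at most 1 precisely when $H$ is a comparability graph.

Related questions have been studied outside statistics. Jones *et al* (2005) and Chaves *et al* (2017) compare patterns of shared inputs in multipartite Bell experiments, which correspond here to complete chain components. Barrett *et al* (2007) give quantum correlations whose classical simulation requires long-range communication. Two of our tools have precedents there. Local repair of a Markov field is used for approximate state preparation by Brandão and Kastoryano (2019). Feeding the outputs of nonlocal games into further games is used by Balliu *et al* (2025) to obtain lower bounds for distributed algorithms. We combine such an iteration with Ramsey's theorem to obtain an exact criterion for each given graph.

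Section 2 fixes the graph-theoretic terminology. In Section 3 the problem is formulated and solved for the LWF and MVR properties. The main results are in Section 4: Theorem 4.1 characterizes the AMP by structural equations, Theorem 4.2 shows that these equations cannot be improved, and Theorem 4.3 treats explanatory variables with an arbitrary joint law. Section 5 lists the questions left open. All proofs are in the Appendix.

No densities are assumed for the responses.

## 2 GRAPH-THEORETIC TERMINOLOGY

A *chain graph* $G$ is a finite graph with lines and arrows and no semi-directed cycle. Its *chain components* are the connected components left when the arrows are deleted. Throughout, we fix a chain component $\tau$, whose vertices are the *responses*, and write $G_\tau$ for the undirected graph that it induces. Connectedness and separation of subsets of $\tau$ refer to $G_\tau$, and connected sets are nonempty.

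For $\sigma\subseteq\tau$, $\mathrm{pa}(\sigma)$ is the set of vertices with an arrow into $\sigma$, and $\mathrm{nb}(\sigma)$ is the set of vertices of $\tau\setminus\sigma$ joined to $\sigma$ by a line. The elements of $A:=\mathrm{pa}(\tau)$ are the *explanatory vertices*. For $a\in A$ put

$$C_a:=\{v\in\tau\mid a\to v\},\qquad N_a:=\mathrm{nb}(C_a).$$

We say that $\tau$ has *connected child sets* if every $C_a$ is connected. This holds, for instance, if $G_\tau$ is complete, if each $a$ has one child in $\tau$, or if each $C_a$ is a ball in $G_\tau$.

Distinct $a,b\in A$ are *in contact* if $C_a$ and $C_b$ intersect or are joined by a line. This defines the *contact graph* $\Gamma$ on $A$. The set consisting of $a$ and its neighbors in $\Gamma$ is

$$\Gamma[a]=\mathrm{pa}(C_a\cup N_a). \tag{2}$$

An *argument pattern* is a family $J\equiv(J(v)\mid v\in\tau)$ with $\mathrm{pa}(v)\subseteq J(v)\subseteq A$. Write $J'\subseteq J$ if $J'(v)\subseteq J(v)$ for all $v$.

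Let $\prec$ be a total ordering of $A$. For $b\in A$, let $\mathrm{an}(b)$ consist of $b$ and all $a$ from which a $\prec$-increasing path in $\Gamma$ leads to $b$. The *sweep pattern* of $\prec$ is

$$J_\prec(v):=\bigcup\,(\mathrm{an}(b)\mid b\in\mathrm{pa}(v)). \tag{3}$$

It depends only on the acyclic orientation that $\prec$ induces on $\Gamma$.

For a connected undirected graph $H$, let $H^\bullet$ be the chain graph obtained by giving each vertex $v$ a new parent $v'$. Here $G_\tau=H$, the child sets are singletons, and $\Gamma$ is a copy of $H$. The pattern of *range* $R$ is

$$J_R(v):=\{w'\mid \mathrm{dist}_H(v,w)\le R\}.$$

Define $\rho(H)$ to be the least $R$ for which the vertices of $H$ can be ordered so that the two ends of every increasing path are at distance at most $R$. Orderings of this kind were considered by Ghaffari *et al* (2017).

## 3 DATA GENERATION UNDER THE LWF AND MVR PROPERTIES

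Each vertex carries a random variable with values in a standard Borel space. Write $U\equiv(U_a\mid a\in A)$ for the explanatory variables, $X\equiv(X_v\mid v\in\tau)$ for the responses, and $P$ for the law of $(U,X)$. In conditional independence statements a set of vertices stands for its variables.

All three Markov properties are block-recursive: a component depends on the earlier components only through its parents, and further conditions are imposed on one component at a time. We therefore work with $\tau$ alone (see Remark 4.2).

**Definition 3.1.** (The three Markov properties.) Consider the following conditions, required for all $\sigma\subseteq\tau$ in (b) and (b\*), and for all pairwise disjoint $\sigma,\sigma',S\subseteq\tau$ in (c) and (c\*):

(b) $\sigma\perp\!\!\!\perp (A\setminus\mathrm{pa}(\sigma))\mid\mathrm{pa}(\sigma)\cup(\tau\setminus\sigma)$;

(b\*) $\sigma\perp\!\!\!\perp (A\setminus\mathrm{pa}(\sigma))\mid\mathrm{pa}(\sigma)$;

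(c) $\sigma\perp\!\!\!\perp\sigma'\mid S\cup A$ whenever $S$ separates $\sigma$ and $\sigma'$;

(c\*) $\sigma\perp\!\!\!\perp\sigma'\mid A$ whenever no line joins $\sigma$ and $\sigma'$.

The class $\mathcal P_{\rm LWF}$ is defined by (b) and (c), the class $\mathcal P_{\rm AMP}$ by (b\*) and (c), and the class $\mathcal P_{\rm MVR}$ by (b\*) and (c\*). Each class ranges over all choices of state spaces and all laws of $U$.

**Definition 3.2.** (Overlap.) $P$ has *overlap* if the law of $U$ has the same null sets as some product probability measure. A superscript $\circ$ denotes the subclass of distributions with overlap.

Overlap expresses that the explanatory variables vary freely. It holds if they are independent or have a strictly positive joint density.

**Definition 3.3.** (Structural equations.) $P$ is *$J$-generated* if it is the law of $(U,X)$ in a system

$$X_v=f_v(U_{J(v)},\epsilon),\qquad v\in\tau, \tag{4}$$

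with measurable $f_v$ and an error $\epsilon$ independent of $U$. The pattern $J$ *suffices* for a class $\mathcal P$ if every $P\in\mathcal P$ is $J$-generated.

It *fails completely* for $\mathcal P$ if, for every $\delta>0$, there is a strictly positive $P\in\mathcal P$ on a finite space, with independent explanatory variables, such that

$$\sup_E|P(E)-P'(E)|\ge1-\delta\quad\text{for every }J\text{-generated }P'.$$

**Theorem 3.1.** (i) $J$ suffices for $\mathcal P_{\rm LWF}$ if $J(v)=A$ for all $v\in\tau$. Otherwise it fails completely.

(ii) $J$ suffices for $\mathcal P_{\rm MVR}$ if

$$\text{every connected }K\subseteq\tau\text{ contains a }w\text{ with }\ \mathrm{pa}(v)\subseteq J(w)\ \ \forall v\in K. \tag{5}$$

Otherwise it fails completely.

Thus under the LWF property every response needs all the explanatory variables, and under the MVR property at least one response does. Assuming overlap changes neither conclusion.

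**Remark 3.1.** The error in (4) is arbitrary and may be shared by all the responses. Consider any acyclic system with errors independent of $U$, possibly with latent variables and with responses as arguments. Substitution reduces it to the form (4), with $J(v)$ consisting of $\mathrm{pa}(v)$ and the explanatory ancestors of $v$ in that system. Our negative results therefore apply to all such systems.

## 4 DATA GENERATION UNDER THE AMP

Suppose that the value of one explanatory variable $U_a$ is changed. By (b\*), the responses outside $C_a$ still have the correct joint law, so only those in $C_a$ need be redrawn. By (c) and (b\*), the rule for redrawing them is local. This suggests a *sweep*: draw the responses at a fixed baseline value of $U$, then move the explanatory variables to their actual values one at a time.

**Theorem 4.1.** Let $G$ be any chain graph, and let $P$ have overlap and satisfy (c).

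(i) $P\in\mathcal P_{\rm AMP}$ if and only if $P$ is $J_\prec$-generated for every ordering $\prec$ of $A$.

(ii) In this case the error may be taken to consist of a global $G_\tau$-Markovian field $Y$ on the state space of $X$ and uniform variables $\xi_a$, $a\in A$, all mutually independent. The equation for $X_v$ involves only

$$Y_v\quad\text{and}\quad(U_a,\ \xi_a,\ Y_{N_a}),\ \ a\in J_\prec(v).$$

This is a distribution-free counterpart of the normal simultaneous equations model of Andersson *et al* (1996). Each step of a sweep is one block update of a Gibbs sampler, and under the AMP that one update restores equilibrium exactly.

**Remark 4.1.** If every vertex of $G$ is adjacent to at most $\Delta$ others, then $\Gamma$ has degrees at most $\Delta^3$. Color $\Gamma$ properly with $\Delta^3+1$ colors and order $A$ by color. Vertices in contact are at distance at most 3 in the skeleton of $G$, so $J_\prec(v)$ lies within distance $3\Delta^3+1$ of $v$. This bound involves neither the size of $G$ nor the distribution.

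Sweeps are very special systems of equations. The next theorem shows that no other construction can make do with fewer arguments.

**Theorem 4.2.** Let $\tau$ have connected child sets, and let $J$ be an argument pattern.

(i) If $J_\prec\subseteq J$ for some ordering $\prec$ of $A$, then $J$ suffices for $\mathcal P^\circ_{\rm AMP}$.

(ii) Otherwise $J$ fails completely for $\mathcal P^\circ_{\rm AMP}$.

**Corollary 4.1.** For the chain graph $H^\bullet$, the least range that suffices is the diameter of $H$ for $\mathcal P^\circ_{\rm LWF}$, at least the radius of $H$ for $\mathcal P^\circ_{\rm MVR}$, and exactly $\rho(H)$ for $\mathcal P^\circ_{\rm AMP}$. Furthermore, with $\chi$ the chromatic number of $H$:

(i) $\rho(H)\le\chi-1$, with equality if $H$ has no cycle of length less than $2\chi-2$;

(ii) $\rho(H)\le1$ if and only if $H$ is a comparability graph, that is, has a transitive orientation;

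(iii) deciding whether $\rho(H)\le2$ is NP-complete;

(iv) for large $n$, the maximum of $\rho(H)$ over graphs with at most $n$ vertices lies between $c\log n/\log\log n$ and $c'\log^2n$, where $c,c'>0$ are absolute constants.

For example, if the responses form a hexagon, each can always be generated from its own parent and the parents of its two neighbors. If they form a pentagon, this is impossible in general, even approximately.

**Remark 4.2.** For a distribution on the whole of $G$, apply Theorem 4.1 to the components in a topological order, with independent errors for distinct components. This generates the joint distribution whenever overlap holds at each component. Conversely, the counterexamples in Theorems 3.1 and 4.2 extend to Markov distributions on $G$ by attaching independent variables to the vertices outside $A\cup\tau$. Hence the criteria for $G$ are those for its components taken together.

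A sweep passes through configurations that mix baseline and actual values of $U$, and so relies on overlap. Without overlap the answer changes.

**Theorem 4.3.** For any chain graph, $J$ suffices for $\mathcal P_{\rm AMP}$ if and only if

$$\text{every connected }K\subseteq\tau\text{ contains a }v\text{ with }\ \mathrm{pa}(v)\subseteq J(w)\ \ \forall w\in K. \tag{6}$$

Condition (6) is (5) with the roles of $v$ and $w$ exchanged. For $H^\bullet$ it forces a range of at least the radius of $H$, so overlap cannot be omitted from Theorem 4.1. Since the law of $U$ is unrestricted here, Theorem 4.3 concerns the regression of $\tau$ on its parents; other parts of $G$ may exclude some laws of $U$.

## 5 CONCLUDING REMARKS

The original argument for the AMP survives beyond the normal family in a precise form. Under overlap, the AMP has exact generating equations whose range is bounded in terms of the degree of the graph. Neither of its competitors has this property.

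The results can also be read in terms of interference. In $H^\bullet$, regard $U_{v'}$ as the treatment of unit $v$ and $f_v(u_{J(v)},\epsilon)$ as its potential response. Condition (b\*) says that no treatment affects the joint law of the other units' responses. By Corollary 4.1, such a law may still be incompatible with every model in which individual interference has range less than $\rho(H)$. When (c) also holds, it is always compatible with range $\rho(H)$.

Three questions are not settled here. When child sets are disconnected, sweep patterns still suffice under overlap, but we have not found all the minimal patterns. The counterexamples in Theorem 4.2 use large finite state spaces, and smaller patterns may suffice when all variables are binary. Finally, the two bounds in Corollary 4.1(iv) do not meet.

## APPENDIX: PROOFS

We use two facts repeatedly. First, a probability kernel into a standard Borel space can be realized as a measurable function of its argument and an independent uniform variable (Kallenberg (2002), Lemma 3.22). Second, (b\*) and weak union give, for disjoint $\sigma,S\subseteq\tau$,

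$$\sigma\perp\!\!\!\perp (A\setminus\mathrm{pa}(\sigma\cup S))\mid S\cup\mathrm{pa}(\sigma\cup S). \tag{7}$$

Put $m:=|A|$. The case $m=0$ is trivial, so assume $m\ge1$.

### A.1 Proof of Theorem 4.1

Suppose that $P$ is $J_\prec$-generated for every $\prec$. Given $\sigma$, choose an ordering that lists $\mathrm{pa}(\sigma)$ first. An increasing path that ends in $\mathrm{pa}(\sigma)$ lies in $\mathrm{pa}(\sigma)$. Thus $X_\sigma$ is a function of $U_{\mathrm{pa}(\sigma)}$ and $\epsilon$, and (b\*) follows.

Conversely, let $P\in\mathcal P^\circ_{\rm AMP}$, and number $A$ as $1,\dots,m$ according to $\prec$. Let $P_u$ be the conditional law of $X$ given $U=u$, and let $\lambda$ be a product probability measure equivalent to the law of $U$.

Since $a\notin\mathrm{pa}(\tau\setminus C_a)$, (b\*) shows that the law of $X_{\tau\setminus C_a}$ given $U$ does not involve $U_a$. By (c), (7), and (2), the law of $X_{C_a}$ given $X_{\tau\setminus C_a}$ and $U$ involves only $X_{N_a}$ and $U_{\Gamma[a]}$. Hence there are kernels $L_a,Q_a$ such that

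$$P_u(dx)=L_a(dx_{\tau\setminus C_a}\mid u_{A\setminus\{a\}})\;Q_a(dx_{C_a}\mid x_{N_a},u_{\Gamma[a]}) \tag{8}$$

for all $a$ and all $u$ in a set $D$ with $\lambda(D)=1$. By (c), we may also assume that $P_u$ is global $G_\tau$-Markovian for $u\in D$.

For a baseline value $u^*$, put

$$u^{(a)}:=(u_1,\dots,u_a,u^*_{a+1},\dots,u^*_m),\qquad0\le a\le m.$$

If $u$ and $u^*$ are independent with law $\lambda$, each $u^{(a)}$ has law $\lambda$. By Fubini's theorem we can fix $u^*$ so that $u^{(0)},\dots,u^{(m)}\in D$ for $\lambda$-almost every $u$.

Let $Y^0:=Y$ have law $P_{u^*}$. For $a=1,\dots,m$, obtain $Y^a$ from $Y^{a-1}$ by keeping the coordinates outside $C_a$ and using $\xi_a$ to draw

$$Y^a_{C_a}\sim Q_a\big(\cdot\mid Y^{a-1}_{N_a},u^{(a)}_{\Gamma[a]}\big). \tag{9}$$

The vectors $u^{(a-1)}$ and $u^{(a)}$ differ only in coordinate $a$. By (8), if $Y^{a-1}$ has law $P_{u^{(a-1)}}$ then $Y^a$ has law $P_{u^{(a)}}$. Thus $Y^m$ has law $P_u$ for almost every $u$.

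We show by induction that $Y^b_{C_b}$ is a function of $(u_a,\xi_a,Y_{N_a})$, $a\in\mathrm{an}(b)$. The vector $u^{(b)}_{\Gamma[b]}$ involves $u_a$ only for $a\in\Gamma[b]$ with $a\le b$, and these lie in $\mathrm{an}(b)$. For $w\in N_b$, the coordinate $Y^{b-1}_w$ is either the original $Y_w$ or was last written at a step $a<b$ with $w\in C_a$. In the latter case $a$ and $b$ are in contact, so $\mathrm{an}(a)\subseteq\mathrm{an}(b)$. This completes the induction.

Finally, $Y^m_v$ equals $Y_v$ if $v$ has no parent, and equals $Y^b_v$ if $b$ is the last parent of $v$. This proves (i) and (ii). ∎

### A.2 Two lemmas

Let all state spaces be finite, and let $W$ be a set of pairs $(u,x)$. A *$J$-strategy* is a map $u\mapsto x(u)$ in which each $x_v(u)$ depends only on $u_{J(v)}$. It *wins at $u$* if $(u,x(u))\in W$.

**Lemma A.1.** Suppose that $U$ is uniform under $P$, that $P(W)\ge1-\delta$, and that every $J$-strategy wins at a fraction at most $\delta^2$ of the values $u$. Then every $J$-generated $P'$ is at total variation distance at least $1-3\delta$ from $P$.

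*Proof.* Let $F:=\{u\mid P'(U=u)>P(U=u)/\delta\}$. Then $P(U\in F)\le\delta$, so $E:=W\cap\{U\notin F\}$ has $P(E)\ge1-2\delta$. Each value of the error of $P'$ defines a $J$-strategy, and the error is independent of $U$. Hence $P'(E)\le\delta^2/\delta=\delta$. ∎

A *box* is a product of $m$ two-element sets. An *edge in direction $i$* is a pair of its points that differ only in coordinate $i$. A function is *homogeneous* on a box if, for each $i$, it changes value either along every edge in direction $i$ or along none. The next lemma is a weak density form of the canonical partition theorem of Rado (1954).

**Lemma A.2.** Given $m$, $r$, and $\gamma>0$, the following holds for all sufficiently large $q$. If $Z\subseteq\{1,\dots,q\}^m$ has at least $\gamma q^m$ points and $\phi_1,\dots,\phi_r$ are functions on $Z$ with arbitrary ranges, then $Z$ contains a box on which all of them are homogeneous.

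*Proof.* By a theorem of Erdős (1964), for each $n$ and all $q\ge q_0(m,n,\gamma)$, the set $Z$ contains a product of $m$ sets of size $n$. Identify each of these sets with $\{1,\dots,n\}$.

A $2m$-element subset $x_1<y_1<\dots<x_m<y_m$ of $\{1,\dots,n\}$ determines the box $\prod_i\{x_i,y_i\}$, which we identify with $\{0,1\}^m$ by order. Color the subset by recording which functions change along which edges. The number of colors depends only on $m$ and $r$. For large $n$, Ramsey's theorem gives

$$x_1<y_1<z_1<\dots<x_m<y_m<z_m$$

whose $2m$-element subsets all have the same color.

Consider the edge that joins $x_i$ to $y_i$ in coordinate $i$ and has value $y_j$ in every coordinate $j\ne i$. By taking either $\{x_j,y_j\}$ or $\{y_j,z_j\}$ as the $j$th side, we can place this one edge in any position among the edges in direction $i$ of a box of the common color. The color therefore treats all these positions alike, and $\prod_i\{x_i,y_i\}$ is the required box. ∎

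### A.3 Proof of Theorem 4.2

Part (i) follows from Theorem 4.1. For (ii), suppose that $J$ contains no sweep pattern, and fix $\delta>0$.

*Step 1: a system of constraints.* Let each $u_a$ range over $\mathbb F_2^k$, and put $T:=m^2$. Each $a\in A$ keeps a *record*, a binary column vector that grows during $T$ rounds, starting from $s^0_a:=u_a$.

Fix any numbering of $A$. In round $t$, for each pair $a<b$ in contact, there are two binary matrices, $M^t_{ab}$ *owned* by $a$ and $M^t_{ba}$ owned by $b$, subject to

$$M^t_{ab}+M^t_{ba}=s^{t-1}_a\,(s^{t-1}_b)^{\top}\quad\text{over }\mathbb F_2. \tag{10}$$

The record $s^t_a$ consists of $s^{t-1}_a$ followed by the entries of the matrices that $a$ acquires in round $t$.

The response $x_v$ consists of one copy of every matrix owned by a parent of $v$. A response without parents is a single bit. Let $W$ be the set of $(u,x)$ for which all copies of each matrix agree and all the equations (10) hold.

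*Step 2: a positive AMP distribution concentrated near $W$.* For each pair $a<b$ in contact, choose $v\in C_a$ and $w\in C_b$ that are equal or adjacent. Let $U$ be uniform and let $0<\eta<1$. Given $U=u$, generate the copies round by round, with fresh randomness at each draw, as follows.

- Form the right side of (10) from $u_a$, $u_b$, the earlier copies of $a$'s matrices held at $v$, and the earlier copies of $b$'s matrices held at $w$.
- Draw $v$'s copy of $M^t_{ab}$ and $w$'s copy of $M^t_{ba}$. With probability $1-\eta$ they are uniform among pairs having this sum, and otherwise they are uniform among all pairs.
- Pass the first matrix outward from $v$ along a spanning tree of $C_a$, and the second outward from $w$ along a spanning tree of $C_b$. Each transmission is exact with probability $1-\eta$ and otherwise delivers a uniform matrix. This uses the connectedness of the child sets.

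Responses without parents are independent fair bits. Call the resulting law $P$.

For fixed $u$, the probability of $x$ is a product of strictly positive factors, each involving one response or two adjacent responses. Hence $P$ is strictly positive and satisfies (c).

To check (b\*), let $B:=\mathrm{pa}(\sigma)$ and consider all copies of the matrices owned by members of $B$. In the second operation above, either matrix taken alone is uniform, whatever the prescribed sum. A contact between $B$ and $A\setminus B$ therefore supplies its member in $B$ with a fresh uniform matrix. It follows that, given $u$ and all earlier rounds, the law of $B$'s copies in round $t$ depends only on $u_B$ and $B$'s earlier copies. By induction, the joint law of all of $B$'s copies depends only on $u_B$. Since $X_\sigma$ consists of some of these copies and of independent bits, (b\*) holds.

Thus $P\in\mathcal P^\circ_{\rm AMP}$. For any fixed $k$, we have $P(W)\ge1-\delta$ when $\eta$ is small.

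*Step 3: a successful strategy yields a sweep pattern.* Take $q=2^k$ large enough for Lemma A.2 with $r=m(T+1)$ and $\gamma=\delta^2$. Note that $r$ does not depend on $k$. Suppose that some $J$-strategy wins on a set $Z$ of density at least $\delta^2$.

On $Z$ all copies agree, so each record $s^t_a$ is a well-defined function of $u$. Choose a box in $Z$ on which all the records are homogeneous, and let $I^t_a\subseteq A$ be the set of directions in which $s^t_a$ changes on this box. Then

$$\{a\}=I^0_a\subseteq I^1_a\subseteq\dots\subseteq I^T_a\subseteq J(v)\qquad\forall v\in C_a. \tag{11}$$

The last inclusion holds because the record can be read from $u_a$ and $x_v$, and $a\in J(v)$.

The sum $\sum_a|I^t_a|$ is nondecreasing in $t$ and lies between $m$ and $m^2$. Since $T>m^2-m$, there is a round $t$ with

$$I^{t-1}_a=I^t_a=:I_a\qquad\forall a\in A.$$

We claim that $I_a$ and $I_b$ are nested whenever $a<b$ are in contact. If not, choose $i\in I_a\setminus I_b$ and $j\in I_b\setminus I_a$, and sum (10) over the four corners of a face of the box in directions $i$ and $j$.

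The matrix $M^t_{ab}$ is part of $s^t_a$, so it does not change in direction $j$. Likewise $M^t_{ba}$ does not change in direction $i$. The left side therefore sums to zero.

On this face, $s^{t-1}_a$ depends only on coordinate $i$ and, by homogeneity, takes two distinct values $y,\tilde y$. Similarly $s^{t-1}_b$ depends only on coordinate $j$ and takes two distinct values $z,\tilde z$. The right side sums to

$$(y+\tilde y)(z+\tilde z)^{\top}\ne0.$$

This contradiction proves the claim.

Now order $A$ by increasing $|I_a|$, breaking ties arbitrarily. By the claim, $I_a\subseteq I_b$ whenever $a\prec b$ are in contact. If $b\in\mathrm{pa}(v)$ and $a\in\mathrm{an}(b)$, then (11) gives

$$a\in I_a\subseteq I_b\subseteq J(v).$$

Hence $J_\prec\subseteq J$, contrary to assumption. No $J$-strategy therefore wins on a set of density $\delta^2$, and Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3.1

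(i) If $J(v)=A$ for all $v$, realize the kernel $P_u$ with one uniform variable.

Otherwise choose $v$ and $a\in A\setminus J(v)$, and a path in $G_\tau$ from a child $w$ of $a$ to $v$. Give every variable $q$ states and let $U$ be uniform. Transmit $U_a$ to $w$ and then along the path, each transmission being exact with probability $1-\eta$ and uniform otherwise. Let the other responses be independent and uniform.

The conditional probabilities are positive and factorize over the vertices and lines of $G_\tau$. The value $u$ enters only through one factor, in $(u_a,x_w)$. Hence (b) and (c) hold. The event $W:=\{x_v=u_a\}$ has probability tending to 1 as $\eta\to0$, while every $J$-strategy wins at a fraction $1/q$ of the values $u$. Apply Lemma A.1 with $q$ large.

(ii) Assume (5). We show by induction on connected $K$ that $(U,X_K)$ can be generated with arguments $J(v)\cap\mathrm{pa}(K)$, $v\in K$. Choose $w$ as in (5). By (c\*), the connected components of $K\setminus\{w\}$ are mutually independent given $U$, so they can be generated with independent errors. Then draw $X_w$ given $X_{K\setminus\{w\}}$ and $U$. By (7) and substitution, $X_w$ is a function of the errors and $U_{\mathrm{pa}(K)}$, and $\mathrm{pa}(K)\subseteq J(w)$. The case $K=\tau$ shows that $J$ suffices.

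If (5) fails for $K$, we use a many-party form of (1) - cf. Barrett and Pironio (2005). Let all variables range over $\mathbb F_q$, with $q$ prime, and put

$$W:=\Big\{(u,x)\ \Big|\ \sum_{v\in K}x_v=\prod_{a\in\mathrm{pa}(K)}u_a\Big\}.$$

Let $P$ be the mixture of the uniform law on $W$ and the uniform law on the whole space, with weights $1-\eta$ and $\eta$. Then $U$ is uniform. Given $U$, the responses outside $K$ are independent, uniform, and independent of $X_K$, and $X_\sigma$ is uniform unless $\sigma\supseteq K$. The law of $X_K$ involves only $U_{\mathrm{pa}(K)}$, so (b\*) holds. If no line joins $\sigma$ and $\sigma'$, then $K$ either lies in one of them or is not contained in their union, so (c\*) holds.

No $J$-strategy wins on a whole box $\prod_a\{u_a,\tilde u_a\}$. To see this, take the mixed difference of the defining equation in all the directions of $\mathrm{pa}(K)$. Each $x_v$, $v\in K$, is free of one of these coordinates, so the left side gives 0. The right side gives $\prod_{a\in\mathrm{pa}(K)}(u_a-\tilde u_a)\ne0$. Lemmas A.2 and A.1 now apply with $q$ large and $\eta$ small. ∎

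### A.5 Proof of Theorem 4.3

Assume (6). We generate the responses one at a time, maintaining the following invariant. For each connected component $K$ of the set of responses not yet generated, there is a set $B$ with

$$\mathrm{pa}(\mathrm{nb}(K))\subseteq B\subseteq\bigcap_{w\in K}J(w),$$

such that $X_{\mathrm{nb}(K)}$ is a function of $U_B$ and the errors. Initially $K=\tau$ and $B=\emptyset$.

Choose $v\in K$ as in (6), and draw $X_v$ given $U$ and the responses already generated. By (c) and (7), this uses only $X_{\mathrm{nb}(K)}$ and $U_{B'}$, where $B':=B\cup\mathrm{pa}(v)$. Since $B'\subseteq J(w)$ for all $w\in K$, the equation for $X_v$ has the form (4), and $B'$ serves for every component of $K\setminus\{v\}$.

Now suppose that (6) fails for $K$. For each $v\in K$ choose $w(v)\in K$ and $a(v)\in\mathrm{pa}(v)\setminus J(w(v))$. Necessarily $w(v)\ne v$. Let $\Omega$ be the set of pairs $(\alpha,r)$, where $\alpha\in\mathbb F_2^K$ and $r$ assigns a nonzero vector $r_{vz}\in\mathbb F_2^3$ to each ordered pair of distinct $v,z\in K$, subject to

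$$\langle r_{vz},r_{zv}\rangle=\alpha_v+\alpha_z. \tag{12}$$

Draw $(\alpha,r)$ uniformly from $\Omega$. Let $U_a$ list the vectors $r_{vz}$ with $a(v)=a$. Let $X_K:=\alpha$, and let the other responses be constant.

Given $U$, the vector $\alpha$ is uniform on two complementary solutions of (12). A set that separates two vertices of $K$ must meet $K$, and its responses then determine $\alpha$. Hence (c) holds. The sums $\alpha_v+\alpha_z$ for $v,z\in\sigma\cap K$ are determined by $U_{\mathrm{pa}(\sigma)}$, so (b\*) holds.

If this law were $J$-generated, some value of the error would give a $J$-strategy with $x_v+x_z=\alpha_v+\alpha_z$ for all $v,z\in K$, throughout the finite set $\Omega$. The function $\theta:=x_v+\alpha_v$ on $\Omega$ would then be the same for every $v\in K$.

Call a passage between two points of $\Omega$ a *$v$-move* if it alters only $\alpha_v$ and the vectors $r_{vz}$, $z\ne v$. Such a move alters neither $u_{J(w(v))}$ nor $\alpha_{w(v)}$, so it preserves $\theta$.

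The moves connect $\Omega$. Indeed, any $\alpha_v$ can be flipped by a $v$-move, since each $r_{zv}$ is nonzero. With $\alpha$ fixed, any solution $(y,z)$ of one equation $\langle y,z\rangle=e$ in (12) can be changed to any other solution $(\tilde y,\tilde z)$ by the three moves

$$(y,z)\to(y,z^*)\to(\tilde y,z^*)\to(\tilde y,\tilde z),$$

where $z^*\ne0$ satisfies $\langle y,z^*\rangle=\langle\tilde y,z^*\rangle=e$. Such a $z^*$ exists in $\mathbb F_2^3$ because $y$ and $\tilde y$ are nonzero and are either equal or linearly independent.

Thus $\theta$ is constant. But flipping every $\alpha_v$ leaves $u$ unchanged and flips $\theta$, a contradiction. ∎

### A.6 Proof of Corollary 4.1

The statements about the three ranges follow from Theorem 3.1 (with $K=\tau$ in (5)) and Theorem 4.2.

(i) If the vertices are ordered by the classes of a proper $\chi$-coloring, an increasing path has at most $\chi-1$ edges. Conversely, for any ordering, the length of the longest increasing path ending at a vertex is a proper coloring. Hence there are increasing paths of every length $\ell\le\chi-1$. If the ends of such a path are at distance less than $\ell$, then $H$ has a cycle of length at most $2\ell-1$. Writing $g$ for the girth, we obtain

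$$\min(\chi-1,\lfloor g/2\rfloor)\le\rho(H)\le\chi-1. \tag{13}$$

(ii) The ends of every nontrivial increasing path are adjacent exactly when the induced orientation is transitive. Every transitive orientation is induced by an ordering.

(iii) An ordering can be checked in polynomial time. When $g\ge6$, (13) shows that $\rho(H)\le2$ if and only if $\chi\le3$. Deciding 3-colorability is NP-complete for graphs of girth at least 6 (Emden-Weinert *et al* (1998)). Joining components by bridges reduces this problem to the connected case.

(iv) For the lower bound we use the method of Erdős (1959). For large $k$, a random graph with $n=k^{5k}$ vertices and edge probability $k^2/n$ has, with probability near 1, fewer than $n/2$ cycles of length at most $2k$ and no independent set with $n/(2k)$ or more vertices. Delete one vertex from each short cycle and take a component of largest chromatic number. It has $g>2k$ and $\chi>k$, so $\rho\ge k$ by (13).

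The upper bound is the argument of Ghaffari *et al* (2017). The vertices of an $n$-vertex graph can be colored with $O(\log n)$ colors so that each connected monochromatic set has diameter $O(\log n)$ in the graph (Linial and Saks (1993)). Order the vertices by color. An increasing path then meets at most one monochromatic component of each color, so its ends are at distance $O(\log^2n)$. ∎
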